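\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\renewcommand{\thelemma}{\arabic{section}.\arabic{lemma}}
\renewcommand{\theproposition}{\arabic{section}.\arabic{proposition}}
\renewcommand{\theremark}{\arabic{section}.\arabic{remark}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ws}{w_{\mathrm{s}}}
\newcommand{\wb}{w_{\mathrm{b}}}

\title{Distributed Rejection of Polynomial Disturbances of Unknown Degree\\
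over Uniformly Rooted Time-Varying Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies consensus and formation of single-integrator agents that are subject to unknown persistent disturbances and measure only a weighted sum of relative states. The graph is directed, time-varying, and uniformly rooted, and it has bounded weights. It may be disconnected at every instant. We give one controller that, with noise-free measurements, achieves exponential consensus on every such graph under all polynomial disturbances. It uses a timer, but no absolute state, no communication, and no knowledge of the network or of the size or degree of the disturbances. Under additional bounded disturbances and noise, the same controller keeps the asymptotic disagreement below a constant multiple of their size. We also prove a converse. With these measurements, a linear disturbance model can be rejected on every class of such graphs, uniformly over the class and over bounded initial data, if and only if all its nonzero eigenvalues have negative real part.
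\end{abstract}

\section{Introduction}

Persistent disturbances prevent the standard consensus algorithm from reaching agreement. Yucelen and Egerstedt \cite{YE} addressed this by combining integral action with a state predictor. Their main theorem states that, for constant disturbances on a fixed, connected, undirected graph, the error system is Lyapunov stable and the disturbance estimation errors converge to a common value. Consensus follows. Each of their agents uses its own absolute state and the predictor states of its neighbors.

Several of these requirements have since been relaxed. For fixed graphs, constant disturbances are rejected in \cite{ADSJ} (undirected graphs) and \cite{RN} (directed graphs, with gains that depend on the Laplacian). Polynomial signals of known degree are handled with several integrators in \cite{CWRHT,XR}, and order-adaptive integral control has recently been proposed for leader-follower coordination in \cite{Chen}. The adaptive protocols of \cite{SSN} need no knowledge of a fixed directed graph and bring the measured disagreement below a prescribed positive level under bounded disturbances. For jointly connected graphs, the standard algorithm is input-to-state stable \cite{SJ}. Exact results for such graphs are available when the graph is undirected \cite{YX} or when agents measure their own states and exchange observer states \cite{LH}. The compositional design of \cite{HT} gives high-order coordination in time-varying networks from relative feedback, but in general it needs additional signaling.

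We ask which disturbances can be rejected exactly when the graph is directed and only jointly rooted, and each agent has nothing but the scalar measurement used by the standard algorithm. There are three results, all for uniformly rooted graphs with bounded weights.
\begin{enumerate}
\item One controller, which contains no information about the network or the disturbances, gives Lyapunov stability of the disagreement and exponential consensus under polynomial disturbances of every degree when there is no noise (Theorem~\ref{thm:main}). To our knowledge, this is new in this setting even for constant disturbances.
\item The same controller rejects a large class of slowly varying disturbances, and it has a linear asymptotic gain from bounded disturbances and noise to the disagreement (Theorem~\ref{thm:tv}).
\item Apart from decaying modes, no other linear disturbance model can be rejected uniformly on all classes of such graphs by any deterministic protocol with these measurements, even one that knows the model and the class (Theorem~\ref{thm:char}).
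\end{enumerate}

The controller moves through a list of linear controllers whenever its measurement reaches a decaying threshold. Searching a list is a classical idea in universal adaptive control \cite{Mar,MD}, decentralized switching appears in \cite{AD}, and exponential weighting appears in \cite{IO}. The difficulty here is that the agents cannot agree on which controller to use. We construct a list for which this mismatch is harmless, with constants that do not grow with the number of integrators.

Section II collects preliminaries, Section III gives the controller, and Section IV proves the main theorem. Section V treats convergence to a constant point. Section VI treats general time-varying disturbances and the converse. Section VII gives examples and Section VIII concludes.

For $v\in\IR^n$ we write $|v|=\max_i|v_i|$ and $\Delta(v)=\max_iv_i-\min_iv_i$. The \emph{disagreement} $\Delta$ is a seminorm, and $\Delta(v)\le2|v|$. The vector of ones is $\one_n$. Weights, disturbances, and noise are piecewise continuous and right-continuous on $[0,\infty)$. When we write $w^{(r)}$ with $r\ge1$, we assume that $w^{(r-1)}$ is locally absolutely continuous and that $w^{(r)}$ is piecewise continuous.

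\section{Preliminaries}

\subsection{Time-Varying Directed Graphs}

A time-varying directed graph on $n\ge2$ nodes is given by weights $a_{ij}(t)\ge0$ with $a_{ii}\equiv0$. A positive $a_{ij}(t)$ is an edge $j\to i$ and means that agent $i$ senses agent $j$. The Laplacian is defined by $[\Lap(t)v]_i=\sum_ja_{ij}(t)(v_i-v_j)$. A fixed graph is \emph{rooted} if some node has a directed path to every other node.

For $\bar a,T,\delta>0$, the \emph{class} $\IG(n,\bar a,T,\delta)$ consists of the time-varying graphs such that, for all $t\ge0$, we have $\sum_ja_{ij}(t)\le\bar a$ for every $i$, and the graph $\mathcal G_t$ with edge set
\[
\Bigl\{\,j\to i:\ \int_t^{t+T}a_{ij}(\sigma)\,\dd\sigma\ge\delta\Bigr\}
\]
is rooted. We call such graphs \emph{uniformly rooted}. The root may change with $t$, and neither balance nor a dwell time is assumed. Note that $|\Lap(t)v|\le\bar a\Delta(v)$.

\subsection{Consensus Dynamics}

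Let $\Phi(t,\sigma)$ be the transition matrix of $\dot x=-\Lap(t)x$. The following fact is known; see \cite{Mor,SJ} and, for the counting argument, \cite{CFN}. We include the proof because we need constants that are uniform over the class.

\begin{lemma}\label{lem:cons}
There are $M\ge1$ and $\mu>0$, depending only on the class, such that $\Delta(\Phi(t,\sigma)v)\le Me^{-\mu(t-\sigma)}\Delta(v)$ for all $t\ge\sigma\ge0$ and $v\in\IR^n$.
\end{lemma}

\begin{proof}
The matrix $\bar aI-\Lap(t)$ is entrywise nonnegative. By its Peano--Baker series, $\Phi(t,\sigma)$ is nonnegative, and the entries of $\Phi(t+T,t)$ on the diagonal and on the edges of $\mathcal G_t$ are at least $\beta=e^{-\bar aT}\min\{1,\delta\}$. Since $\Phi(t,\sigma)\one_n=\one_n$, these matrices do not increase $\Delta$.

Write $\Phi(t+(n-1)T,t)=\Phi_1\cdots\Phi_{n-1}$, where each factor covers a window of length $T$. Fix two rows. Let $U_h$ and $V_h$ be the sets of columns in which these rows of $\Phi_1\cdots\Phi_h$ are at least $\beta^h$. Both sets are nondecreasing in $h$ and are singletons for $h=0$. If they are disjoint, one of them misses a root of the graph of $\Phi_{h+1}$. An edge enters that set, so it grows at the next step. Hence $U_{n-1}\cap V_{n-1}\neq\emptyset$. The product therefore contracts $\Delta$ by the factor $1-\beta^{n-1}$, and iteration gives the claim.
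\end{proof}

\subsection{Filters and Weighted Norms}

A scalar proper transfer function $G(s)$ acts on vector signals entrywise, from zero initial state. Thus $1/s$ is integration from time $0$, and products of transfer functions correspond to compositions. If $G$ has direct term $G(\infty)$ and its strictly proper part has impulse response $g$, define for $\omega\ge0$
\[
\|G\|_\omega=|G(\infty)|+\int_0^\infty e^{\omega\sigma}|g(\sigma)|\,\dd\sigma,
\qquad
\|f\|_{\omega,t}=\sup_{0\le\sigma\le t}e^{\omega\sigma}|f(\sigma)|.
\]
Then $\|G_1G_2\|_\omega\le\|G_1\|_\omega\|G_2\|_\omega$ and $\|Gf\|_{\omega,t}\le\|G\|_\omega\|f\|_{\omega,t}$. The second inequality also holds with $\Delta$ in place of $|\cdot|$. For $\epsilon>0$ with $\epsilon\ge2\omega$,
\begin{equation}\label{eq:basic}
\Bigl\|\frac1{s+\epsilon}\Bigr\|_\omega\le\frac2\epsilon,
\qquad
\Bigl\|\frac s{s+\epsilon}\Bigr\|_\omega\le3.
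\end{equation}

\section{Problem Formulation}

On a graph in $\IG(n,\bar a,T,\delta)$, consider the multiagent system
\begin{equation}\label{eq:sys}
\dot x(t)=u(t)+w(t),\qquad y(t)=-\Lap(t)x(t)+\nu(t),
\end{equation}
where $x$ is the aggregated state, $u$ is the control, $w$ is an unknown disturbance, and $\nu$ is measurement noise. Agent $i$ knows the elapsed time and the single number $y_i=\sum_ja_{ij}(x_j-x_i)+\nu_i$. It does not know its own state, its neighbors, its weights, or any of $n,\bar a,T,\delta$. The objective is consensus, that is, $\Delta(x(t))\to0$.

\subsection{Proposed Controller}

Fix $\bar r\in\{1,2,\dots\}\cup\{\infty\}$, the largest number of integrators that an agent may use. The choice $\bar r=\infty$ requires no prior knowledge, and $\bar r=1$ suffices for constant disturbances. For each \emph{level} $k=1,2,\dots$, let $m_k=\min\{k,\bar r\}$ and define gains $g_l(k)$ by
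\begin{equation}\label{eq:list}
C_k(s)=\prod_{l=1}^{m_k}\Bigl(1+\frac{\epsilon_{k,l}}s\Bigr)=1+\sum_{l\ge1}\frac{g_l(k)}{s^l},
\qquad
\epsilon_{k,l}=\frac{4^{1-l}}k.
\end{equation}
Fix thresholds $\Theta_k$ and any nonincreasing sequence of rates $\omega_k$ with
\begin{equation}\label{eq:thr}
\Theta_k=2^{k^2},\qquad 0<\omega_k\le\frac{4^{-k}}{2k+2}.
\end{equation}
The level of agent $i$ is
\begin{equation}\label{eq:level}
k_i(t)=\min\bigl\{k\ge1:\ \|y_i\|_{\omega_k,t}<\Theta_k\bigr\},
\end{equation}
and its control is
\begin{equation}\label{eq:ctrl}
u_i=y_i-\hat w_i,\qquad \hat w_i=-z_{i,1},\qquad
\dot z_{i,l}=z_{i,l+1}+g_l(k_i(t))\,y_i,\quad 1\le l\le m_{k_i(t)}.
\end{equation}
All integrators start from zero, $z_{i,l}$ stays at zero as long as $l>m_{k_i(t)}$, and no integrator is reset. The levels are nondecreasing, and we write $\bar k(t)=\max_ik_i(t)$. The design choices $\bar r$ and $(\omega_k)$ are fixed from now on.

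\subsection{Discussion}

As in \cite{YE}, the control is the standard input $y_i$ minus a disturbance estimate. The rule \eqref{eq:level} needs no stored history. The envelopes $\Theta_ke^{-\omega_kt}$ are nested, so an agent only has to watch its current envelope and move up when $|y_i|$ reaches it.

Moving up adds an integrator, as long as $\bar r$ allows, and it makes the integral action slower. If all agents used the same sufficiently high level, a small-gain argument would give consensus. In general they do not, and an agent that senses nobody stays at level one forever in the absence of noise. However, an agent below the highest level $K$ in use has a measurement bounded by $\Theta_{K-1}e^{-\omega_{K-1}t}$. We may therefore treat it as if it used $C_K$, at the cost of a perturbation of order $\Theta_{K-1}$. For large $K$, this perturbation is too small to push any agent to the threshold $\Theta_K$.

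\section{Stability Analysis}

Let $\tilde w=\hat w-w$, so that $\dot x=y-\tilde w$. Define
\[
N_K=1/C_K,\qquad G_K=s(1-N_K),\qquad
D_K(\omega,t)=\Delta(x(0))+\|N_Kw\|_{\omega,t}+\|\nu\|_{\omega,t}.
\]
The quantity $D_K$ depends on the data of the problem but not on the solution.

\subsection{Supporting Lemmas}

The first lemma gives the properties of the list \eqref{eq:list} that we need.

\begin{lemma}\label{lem:filt}
Let $K\ge2$ and $0\le\omega\le\omega_{K-1}$.
\begin{enumerate}
\item[(i)] $\|G_K\|_\omega\le12/K$, and the step response of $G_K$ is at most $(4/K)e^{-\omega t}$ in absolute value.
\item[(ii)] $\|C_kN_K-1\|_\omega\le24^{K-k}$ for $1\le k<K$.
\item[(iii)] For $0\le r\le m_K$,
\[
\|N_Kw\|_{\omega,t}\le9\cdot2^{r^2}K^r\Bigl(\sum_{j<r}|w^{(j)}(0)|+\|w^{(r)}\|_{\omega,t}\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\le k\le K$ we have $\epsilon_{k,l}\ge4^{1-K}/K\ge2\omega$, so \eqref{eq:basic} applies to every pole below. Write $m=m_K$, $\epsilon_l=\epsilon_{K,l}$, and $H_l=s/(s+\epsilon_l)$, so that $N_K=H_1\cdots H_m$. Since $1-H_l=\epsilon_lH_l/s$, telescoping gives
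\begin{equation}\label{eq:tele}
1-H_a\cdots H_m=\sum_{l=a}^m\frac{\epsilon_l}s\,H_a\cdots H_l
=\sum_{l=a}^m\frac{\epsilon_l}{s+\epsilon_a}\,H_{a+1}\cdots H_l,
\end{equation}
where empty products equal one. The $l$-th term has norm at most $2(3/4)^{l-a}$. Hence
\begin{equation}\label{eq:nine}
\|H_a\cdots H_m\|_\omega\le9,\qquad 1\le a\le m+1.
\end{equation}

(i) By \eqref{eq:tele}, $G_K=\sum_l\epsilon_lH_1\cdots H_l$, whose norm is at most $\sum_l3^l\epsilon_l\le12/K$. The step response of $H_1$ is $e^{-\epsilon_1t}\le e^{-\omega t}$. So the step response of $G_K$ is bounded by $\sum_l3^{l-1}\epsilon_le^{-\omega t}\le(4/K)e^{-\omega t}$.

(ii) For $k<K$, the ratio $C_k/C_{k+1}$ is the product of the $m_k\le k$ factors
\[
\frac{s+\epsilon_{k,l}}{s+\epsilon_{k+1,l}}=1+\frac1k\cdot\frac{\epsilon_{k+1,l}}{s+\epsilon_{k+1,l}}
\]
and, if $m_{k+1}>m_k$, the factor $s/(s+\epsilon_{k+1,k+1})$. Its norm is at most $3(1+2/k)^k\le3e^2<23$. Therefore $\|C_kN_K\|_\omega\le23^{K-k}$, which gives (ii).

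(iii) By \eqref{eq:basic}, the filter $F_j=\prod_{l\le j}(s+\epsilon_l)^{-1}$ has norm at most $2^{j^2}K^j$. Taylor's formula reads
\begin{equation}\label{eq:taylor}
w=\sum_{j<r}w^{(j)}(0)\frac{t^j}{j!}+s^{-r}w^{(r)}.
\end{equation}
For the last term, use $N_Ks^{-r}=F_rH_{r+1}\cdots H_m$. The signal $t^j/j!$ is the step response of $s^{-j}$, so $N_K$ maps it to $F_jH_{j+2}\cdots H_m$ applied to $e^{-\epsilon_{j+1}t}$. The bound now follows from \eqref{eq:nine}.
\end{proof}

The second lemma is the central estimate. It allows the agents to be at different levels and to have switched at arbitrary times.

\begin{lemma}\label{lem:key}
There are $K_0\ge2$ and $c_1>0$, depending only on the class, with the following property. Let $K\ge K_0$ and $0\le\omega\le\omega_{K-1}$. If a solution of \eqref{eq:sys}--\eqref{eq:ctrl} on $[0,t]$ has $\bar k\le K$ on $[0,t)$, then
\begin{equation}\label{eq:key}
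\max\bigl\{e^{\omega t}\Delta(x(t)),\ \|y\|_{\omega,t}\bigr\}\le c_1\bigl(D_K(\omega,t)+\Theta_{K-1}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Define $y^{[k]}$ by $y^{[k]}_i(\sigma)=y_i(\sigma)$ if $k_i(\sigma)=k$, and $y^{[k]}_i(\sigma)=0$ otherwise. An inactive integrator has had zero input throughout its past, so
\begin{equation}\label{eq:z}
z_{i,1}=\sum_{l=1}^{m_K}s^{-l}\bigl[g_l(k_i(\cdot))\,y_i\bigr].
\end{equation}
Hence $y=\sum_{k\le K}y^{[k]}$ and $u=\sum_{k\le K}C_ky^{[k]}$ on $[0,t)$. Applying $N_K$ to $\dot x=u+w$ yields
\[
N_K\dot x=y+d+N_Kw,\qquad d=\sum_{k<K}(C_kN_K-1)\,y^{[k]}.
\]
Since $x-x(0)=s^{-1}\dot x$, we have $(1-N_K)\dot x=G_K[x-x(0)]$. Thus, on $[0,t)$,
\begin{equation}\label{eq:pert}
\dot x=-\Lap x+G_K[x-x(0)]+\nu+N_Kw+d.
\end{equation}
No filter has been commuted with the time-varying Laplacian.

For $k<K$ we have $\omega\le\omega_k$, so \eqref{eq:level} gives $\|y^{[k]}\|_{\omega,t}\le\Theta_k$. Put $j=K-1-k$ and note that $k^2\le(K-1)^2-j^2$. By Lemma~\ref{lem:filt}(ii),
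\[
\|d\|_{\omega,t}\le\sum_{k<K}24^{K-k}2^{k^2}\le c_0\Theta_{K-1},
\qquad
c_0=\sum_{j\ge0}24^{j+1}2^{-j^2}<\infty.
\]

Let $X=\sup_{\sigma\le t}e^{\omega\sigma}\Delta(x(\sigma))$, which is finite and at least $\Delta(x(0))$. By Lemma~\ref{lem:filt}(i), the disagreement of $G_K[x-x(0)]$ at time $\sigma\le t$ is at most $(16X/K)e^{-\omega\sigma}$. Take an integer $K_0\ge\max\{2,64M/\mu\}$. Then $\omega\le1/(2K)\le\mu/2$. Variation of constants in \eqref{eq:pert} and Lemma~\ref{lem:cons} give
\[
X\le M\Delta(x(0))+\frac{2M}\mu\Bigl(\frac{16}KX+2\|\nu\|_{\omega,t}+2\|N_Kw\|_{\omega,t}+2c_0\Theta_{K-1}\Bigr).
\]
The coefficient of $X$ on the right is at most $1/2$, so that term can be moved to the left. Together with $\|y\|_{\omega,t}\le\bar aX+\|\nu\|_{\omega,t}$, this proves \eqref{eq:key}.
\end{proof}

The third lemma shows that a high level can be left only if the data are large.

\begin{lemma}\label{lem:exit}
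The system \eqref{eq:sys}--\eqref{eq:ctrl} has a unique solution on $[0,\infty)$, with finitely many switches on each bounded interval. There is $K_1\ge K_0$, depending only on the class, such that for all $K\ge K_1$ and $t\ge0$,
\begin{equation}\label{eq:exit}
\bar k(t)>K\quad\Longrightarrow\quad\Theta_K\le2c_1D_K(\omega_K,t).
\end{equation}
\end{lemma}

\begin{proof}
Along any solution, $x$ is continuous and $y$ is right-continuous. Since the inequality in \eqref{eq:level} is strict, the levels are constant on a right neighborhood of each time. While they are constant, the closed loop is a finite-dimensional linear differential equation. The solution is therefore uniquely determined from one switch to the next, on an interval $[0,t^*)$. Here $t^*<\infty$ is possible only if $\bar k(t)\to\infty$ as $t\to t^*$.

Choose $K_1\ge K_0$ such that $c_1\Theta_{K-1}\le\Theta_K/2$ for all $K\ge K_1$. Suppose that $t<t^*$ and $\bar k(t)>K\ge K_1$. Let $t_0\le t$ be the first time at which $\bar k>K$. By \eqref{eq:level} and Lemma~\ref{lem:key},
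\[
\Theta_K\le\|y\|_{\omega_K,t_0}\le c_1D_K(\omega_K,t_0)+\Theta_K/2.
\]
This gives \eqref{eq:exit}, because $D_K$ is nondecreasing in time. If $t^*<\infty$, Lemma~\ref{lem:filt}(iii) with $r=0$ bounds $D_K(\omega_K,t^*)$ independently of $K$. Then \eqref{eq:exit} bounds $\bar k$ on $[0,t^*)$, a contradiction.
\end{proof}

\subsection{Main Result}

The next theorem covers every polynomial disturbance of degree less than $\bar r$. In particular, it covers all polynomials when $\bar r=\infty$.

\begin{theorem}\label{thm:main}
Consider \eqref{eq:sys}--\eqref{eq:ctrl} with $\nu=0$ on a graph in $\IG(n,\bar a,T,\delta)$. Suppose that, for an integer $1\le r\le\bar r$ and some $\alpha,R>0$,
\begin{equation}\label{eq:data}
\Delta(x(0))+\sum_{j<r}|w^{(j)}(0)|+\sup_{t\ge0}e^{\alpha t}|w^{(r)}(t)|\le R.
\end{equation}
There are an integer $K$ and a constant $c$, depending only on the class and on $r,\alpha,R$, such that the following hold.
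\begin{enumerate}
\item[(i)] No level ever exceeds $K$. Each agent thus switches finitely often and uses at most $m_K$ integrators.
\item[(ii)] There is a scalar polynomial $q$ of degree at most $m_K$ such that
\begin{equation}\label{eq:conv}
|x(t)-q(t)\one_n|+|\tilde w(t)+\dot q(t)\one_n|\le ce^{-\omega_Kt},\qquad t\ge0.
\end{equation}
\item[(iii)] The disagreement is Lyapunov stable: for fixed $r$ and $\alpha$, $\sup_{t\ge0}[\Delta(x(t))+\Delta(\tilde w(t))]\to0$ as $R\to0$, uniformly over the class.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $K\ge\max\{K_1,r\}$ with $\omega_K\le\alpha$ and $2^{K^2}>18c_12^{r^2}K^rR$. Then $r\le m_K$, and Lemma~\ref{lem:filt}(iii) gives
\[
D_K(\omega_K,t)\le9\cdot2^{r^2}K^rR<\frac{\Theta_K}{2c_1}\qquad\text{for all }t\ge0.
\]
By \eqref{eq:exit}, $\bar k(t)\le K$ for all $t$.

(ii) Write $\omega=\omega_K$. By Lemma~\ref{lem:key} and the choice of $K_1$,
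\begin{equation}\label{eq:decay}
\max\{\Delta(x(t)),|y(t)|\}\le\Theta_Ke^{-\omega t}.
\end{equation}
If $|f(t)|\le be^{-\omega t}$, then $s^{-l}f$ differs from a polynomial of degree less than $l$ by at most $b\omega^{-l}e^{-\omega t}$. To see this, replace each integral $\int_0^t$ by $-\int_t^\infty$. Applying this fact to \eqref{eq:z} and \eqref{eq:taylor} gives $\tilde w_i=-p_i+O(e^{-\omega t})$, where $p_i$ is a polynomial of degree less than $m_K$. Then $\dot x_i=y_i-\tilde w_i=p_i+O(e^{-\omega t})$. One more application gives $x_i=q_i+O(e^{-\omega t})$ with $\dot q_i=p_i$. All implied constants depend only on $K$, $r$, and $R$. By \eqref{eq:decay}, the polynomials $q_i-q_j$ tend to zero, so they vanish identically. This proves \eqref{eq:conv}.

(iii) Fix $\eta>0$. By \eqref{eq:conv} for $R=1$, there is $t_1$ such that $\Delta(x)+\Delta(\tilde w)\le\eta$ on $[t_1,\infty)$ whenever $R\le1$. A common translation of $x$ changes neither $y$ nor $u$, so we may assume $|x(0)|\le R$. On $[0,t_1]$, the linear system with all levels equal to one satisfies $|x|,|y|,|\tilde w|\le c'R$, with $c'$ uniform over the class. For small $R$ it reaches no threshold on this interval, so it coincides there with the actual solution. Requiring also $4c'R\le\eta$ completes the proof.
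\end{proof}

\begin{remark}
For constant $w$ and $\bar r=1$, Theorem~\ref{thm:main} shows that consensus is reached and that $\tilde w$ converges to a multiple of $\one_n$. These are the conclusions of Theorem 4.1 and Proposition 4.1 of \cite{YE} for $x$ and $\tilde w$. They now hold on all uniformly rooted graphs, without absolute states or communication.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} does not need synchronized timers if the rates are chosen with $\omega_{k+1}/\omega_k\to0$. Suppose that agent $i$ uses the weight $e^{\omega_k\theta_i(\sigma)}$ in \eqref{eq:level}, where $\theta_i$ is continuous and $\sigma/\rho\le\theta_i(\sigma)\le\rho(\sigma+1)$ for an unknown $\rho\ge1$. The bound $\|y^{[k]}\|_{\omega,t}\le\Theta_k$, and hence Lemma~\ref{lem:key}, then holds for $\omega\le\omega_{K-1}/\rho$. This range contains $\rho\omega_K$ for large $K$. Exceeding level $K$ at time $t_0$ forces $\Theta_K\le e^{\rho\omega_K}\|y\|_{\rho\omega_K,t_0}$. So \eqref{eq:exit} holds for large $K$ with right side $4c_1D_K(\rho\omega_K,t)$. The theorem follows as before, with constants that also depend on $\rho$.
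\end{remark}

\subsection{Boundedness of the Control Signal}

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:main}, $u+w-\dot q\one_n\to0$ exponentially, and $|u(t)|\le u^*(1+t)^{m_K-1}$ for some $u^*>0$. In particular, if $\bar r=1$, then $u$ is bounded.
\end{proposition}

\begin{proof}
We have $u+w=y-\tilde w$, so the first claim follows from \eqref{eq:conv} and \eqref{eq:decay}. The second follows because $\dot q$ has degree less than $m_K$ and, by \eqref{eq:data}, $w(t)=O((1+t)^{r-1})$ with $r\le m_K$.
\end{proof}

Not knowing the degree has a price. With $\bar r=\infty$, the common motion $q$ may have a higher degree than the disturbance requires, so we do not claim a bounded control in that case. Section V removes this drift when an absolute measurement is available.

\subsection{Formation Problem}

For a desired formation $\zeta(t)\in\IR^n$, use the measurement $y=-\Lap(t)(x-\zeta)+\nu$. The displacement $x-\zeta$ satisfies \eqref{eq:sys} with disturbance $w-\dot\zeta$. If $\nu=0$ and $w-\dot\zeta$ is a polynomial of degree less than $\bar r$, Theorem~\ref{thm:main} gives $x-\zeta-q\one_n\to0$ exponentially. Agents in $\IR^m$ apply the controller to each coordinate.

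\section{Convergence to a Constant Point}

Adding a common constant to all $w_i$ leaves $y$ unchanged and adds a ramp to $x$. Convergence to a constant point therefore requires some absolute measurement. An intermittent one suffices. Let $x^*\in\IR$ be a fixed landmark, regard it as node $0$, and add the term $a_{i0}(t)(x^*-x_i)$ to $y_i$.

\begin{proposition}\label{prop:point}
Suppose that the graph on $\{0,1,\dots,n\}$, in which no edge enters node $0$, belongs to $\IG(n+1,\bar a,T,\delta)$. Let $\nu=0$ and let $w$ be as in Theorem~\ref{thm:main}. Then $x\to x^*\one_n$, $\tilde w\to0$, and $u+w\to0$ exponentially.
\end{proposition}

\begin{proof}
Treat node $0$ as an agent with initial state $x^*$ and zero disturbance. Its measurement is zero, so under \eqref{eq:ctrl} it stays at $x^*$. Theorem~\ref{thm:main} applies to the $n+1$ agents, and \eqref{eq:conv} forces $q\equiv x^*$.
\end{proof}

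\begin{remark}
If every agent knows its own state, as in \cite{YE}, no landmark is needed. Let $\dot{\hat x}_i=y_i$ and $u_i=y_i+v_i$, where $v_i$ is the output of \eqref{eq:level}--\eqref{eq:ctrl} driven by $\hat x_i-x_i$. Proposition~\ref{prop:point}, applied to the single state $x_i-\hat x_i$ with landmark $0$, shows that $v_i+w_i$ decays exponentially. Since $\dot x=-\Lap x+v+w$, Lemma~\ref{lem:cons} shows that $\Delta(x)$ and $\dot x$ do too. The agents therefore agree on a constant point.
\end{remark}

\section{Time-Varying Disturbances}

\subsection{Bounded and Slowly Varying Disturbances}

The controller \eqref{eq:list}--\eqref{eq:ctrl} needs no modification for disturbances that are not polynomial. The levels may now grow without bound, but the gain in the next theorem does not depend on them.

\begin{theorem}\label{thm:tv}
Consider \eqref{eq:sys}--\eqref{eq:ctrl} on a graph in $\IG(n,\bar a,T,\delta)$. Let $\nu$ be bounded and $w=\ws+\wb$, where $\wb$ is bounded and $(\ln t)^r|\ws^{(r)}(t)|\to0$ for some integer $1\le r\le\bar r$. Then $\bar k(t)=O(\ln t)$ and
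\begin{equation}\label{eq:gain}
\limsup_{t\to\infty}\Delta(x(t))\le\gamma\limsup_{t\to\infty}\bigl(|\wb(t)|+|\nu(t)|\bigr),
\end{equation}
where $\gamma$ depends only on the class. In particular, consensus is reached if $\wb$ and $\nu$ tend to zero.
\end{theorem}

\begin{proof}
Let $b=|\wb|+|\nu|$ and $\bar b=\limsup b$. Apply Lemma~\ref{lem:filt}(iii) with order $r$ to $\ws$ and with order $0$ to $\wb$, and split each supremum at $t/2$. For $K\ge\max\{2,r\}$ and $0\le\omega\le\omega_{K-1}$, this gives
\begin{equation}\label{eq:E}
e^{-\omega t}D_K(\omega,t)\le E(K,\omega,t):=
BK^r\Bigl(e^{-\omega t/2}+\sup_{\sigma\ge t/2}|\ws^{(r)}(\sigma)|\Bigr)+10\sup_{\sigma\ge t/2}b(\sigma),
\end{equation}
where $B$ is independent of $K$, $\omega$, and $t$.

Suppose first that $\bar k$ is bounded. Fix an upper bound $K\ge\max\{K_1,r\}$ and take $\omega=\omega_K$. Then \eqref{eq:key} and \eqref{eq:E} give $\limsup\Delta(x)\le10c_1\bar b$.

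Now suppose that $\bar k(t)\to\infty$. For large $t$, put $K=\bar k(t)>\max\{K_1,r\}$ and $\omega=\omega_{K-1}$. Apply \eqref{eq:exit} and \eqref{eq:E} at level $K-1$. Since $E$ increases with its first argument,
\begin{equation}\label{eq:thetaE}
\Theta_{K-1}e^{-\omega t}\le2c_1E(K,\omega,t).
\end{equation}
Lemma~\ref{lem:key} at level $K$ then yields
\begin{equation}\label{eq:xE}
\Delta(x(t))\le c_1(1+2c_1)E(K,\omega,t).
\end{equation}
It remains to bound $E$ as $K$ and $\omega$ vary with $t$. We have $E\le B'K^r$ for a constant $B'$, so \eqref{eq:thetaE} gives
\[
e^{-\omega t}\le2c_1B'K^r2^{-(K-1)^2}.
\]
Hence $K^re^{-\omega t/2}\to0$. In particular, $\omega t\ge1$ for large $t$. By \eqref{eq:thr}, this implies $4^{K-1}\le t$, so $K=O(\ln t)$. The hypothesis on $\ws$ now gives $K^r\sup_{\sigma\ge t/2}|\ws^{(r)}(\sigma)|\to0$. Thus $\limsup E\le10\bar b$, and \eqref{eq:xE} proves \eqref{eq:gain} with $\gamma=10c_1(1+2c_1)$.
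\end{proof}

Unlike Theorem 6.1 of \cite{YE}, this result needs no bound on $\dot w$, and its bound vanishes for constant disturbances. On the other hand, $\gamma$ is not a design parameter, and only the disagreement is bounded, not the common motion.

\subsection{Disturbance Models That Can Be Rejected}

Let $\nu=0$ and let the disturbance satisfy $p(\dd/\dd t)w=0$, where $p$ is a real monic nonconstant polynomial. A \emph{protocol} for $p$ and a given class is any family of deterministic causal maps $y_i\mapsto u_i$ such that \eqref{eq:sys} has exactly one solution on every interval $[0,t)$, for every graph in the class, every $x(0)$, and every such $w$. The maps may be nonlinear, time-varying, and infinite-dimensional, and they may depend on $i$, $p$, and the class.

The protocol \emph{rejects $p$ uniformly} if, for every $R>0$, $\Delta(x(t))\to0$ uniformly over the graphs in the class and over the data with $|x(0)|+\sum_{j<\deg p}|w^{(j)}(0)|\le R$.

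We give two obstructions. Examples in \cite{SS} indicate that static diffusive coupling can fail to synchronize oscillators on time-varying directed graphs. The first lemma gives an obstruction that applies to every protocol and involves no uniformity.

\begin{lemma}\label{lem:osc}
Suppose that $p$ has a root $\alpha+\mathrm i\beta$ with $\alpha\ge0$ and $\beta>0$. There is a uniformly rooted graph on three nodes, with continuous periodic weights, on which every protocol fails to reach consensus for some $x(0)$ and some $w$ with $p(\dd/\dd t)w=0$.
\end{lemma}

\begin{proof}
Let $\eta_i(t)=\cos(\beta t+2\pi i/3)$ for $i=1,2,3$, and let $\xi=e^{\alpha t}\eta$. For $\{i,j,l\}=\{1,2,3\}$, define
\[
a_{ij}=|\eta_l-\eta_i|\,\chi_i,\qquad
\chi_i=\max\{0,(\eta_j-\eta_i)(\eta_i-\eta_l)\}.
\]
The factor $\chi_i$ is symmetric in $j$ and $l$. When $\eta_i=0$, the other two entries are $\pm\sqrt3/2$, so $a_{ij}>0$. Every weight $a_{ij}$ with $i\ne j$ thus has a positive integral over a period, and the graph is uniformly rooted. Moreover,
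\[
-[\Lap\eta]_i=\chi_i\bigl(|\eta_l-\eta_i|(\eta_j-\eta_i)+|\eta_j-\eta_i|(\eta_l-\eta_i)\bigr)=0,
\]
because the two differences have opposite signs whenever $\chi_i>0$. Hence $\Lap\xi\equiv0$.

Let $x$ be the solution with $x(0)=0$ and $w=0$. Then $x+\xi$ produces the same measurements. It is therefore the solution with initial state $\xi(0)$ and disturbance $\dot\xi$, and $p(\dd/\dd t)\dot\xi=0$. Since $\Delta(\xi)$ does not tend to zero, these two solutions cannot both reach consensus.
\end{proof}

This proof also applies to a central controller that sees all of $y$ and knows the weights. It does rely on summed measurements and on real-valued weights.

The second lemma adapts the indistinguishability arguments used for lower bounds in distributed computing; see in particular \cite{FNS}.

\begin{lemma}\label{lem:real}
Suppose that $p$ has a real root $\lambda>0$, and let $h=1/\lambda$. No protocol rejects $p$ uniformly on $\IG(3,1,6h,h)$.
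\end{lemma}

\begin{proof}
Divide time into rounds, each made of three slots of length $h$. In each round, use one of the following patterns of unit-weight edges:
\[
\begin{array}{c|ccc}
 &\text{slot 1}&\text{slot 2}&\text{slot 3}\\\hline
P_1&1\to3&1\to2&\text{none}\\
P_2&1\to3&2\to1&\text{none}\\
P_3&\text{none}&2\to1&3\to2
\end{array}
\]
The edges of $P_i$ form a tree rooted at $i$. Every window of length $6h$ contains a full round, so every sequence of patterns belongs to the class.

A \emph{scenario} $S$ of length $\ell$ consists of a vector $b\in\{0,1\}^3$ and $\ell$ patterns. It specifies $x(0)=b$, $w(t)=\lambda e^{\lambda t}b$, and the graph, which continues with $P_1$ after round $\ell$. Write $SP$ for the extension of $S$ by a pattern $P$. For scenarios of length $\ell$, write $S\sim_iS'$ if they have the same $b_i$ and the same $y_i$ on $[0,3\ell h)$. In that case they also have the same $x_i$ on $[0,3\ell h]$. We claim that
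\begin{equation}\label{eq:rel}
S\sim_iS'\ \Longrightarrow\ SP_i\sim_iS'P_i,\qquad\quad SP_1\sim_3SP_2,\qquad\quad SP_2\sim_1SP_3.
\end{equation}
The first relation holds because $y_i=0$ during $P_i$. The second holds because the two graphs agree until the end of slot 1, and $y_3=0$ in the rest of the round.

For the third relation, note that under both patterns $y_2=0$ in slots 1 and 2, and $y_1=0$ in slots 1 and 3. So $x_2$ is the same through slot 2, and agent 1 enters slot 2 with the same history. During slot 2, agent 1 measures $x_2-x_1$ and nobody senses it. Replacing its signals in one solution by its signals in the other therefore gives a solution up to the end of slot 2. By uniqueness, these signals coincide. This proves \eqref{eq:rel}.

Next we construct, for each $\ell$, a chain $S_1\sim_{i_1}S_2\sim_{i_2}\cdots\sim_{i_{J-1}}S_J$ of $J\le3^{\ell+1}$ scenarios of length $\ell$. Its ends $S_1$ and $S_J$ use only $P_1$ and have $b=0$ and $b=\one_3$, respectively. For $\ell=0$, take $b=(0,0,0)$, $(1,0,0)$, $(1,1,1)$. Given a chain for $\ell$, set $i_0=i_J=1$. Replace each $S_j$ by the scenarios $S_jP_a$, where $a$ runs from $i_{j-1}$ to $i_j$ in unit steps. There are at most three of them, and by \eqref{eq:rel} the result is a chain for $\ell+1$.

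By uniqueness, the solution for $S_J$ equals the solution for $S_1$ plus $e^{\lambda t}\one_3$. At $t=3\ell h$, this shift is $e^{3\ell}$. At that time, the intervals $[\min_ix_i,\max_ix_i]$ of consecutive scenarios intersect. Their lengths therefore add up to at least $e^{3\ell}$, and some scenario has
\[
\Delta(x(3\ell h))\ge e^{3\ell}/3^{\ell+1}.
\]
The right side tends to infinity, while the initial data range over a fixed finite set.
\end{proof}

\begin{theorem}\label{thm:char}
For a real monic nonconstant polynomial $p$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every class $\IG(n,\bar a,T,\delta)$, some protocol rejects $p$ uniformly.
\item[(ii)] Every nonzero root of $p$ has negative real part.
\item[(iii)] The controller \eqref{eq:list}--\eqref{eq:ctrl} with $\bar r=\infty$ rejects $p$ uniformly on every class.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:osc} and \ref{lem:real} show that (i) implies (ii), and (iii) clearly implies (i). Assume (ii), and let $r\ge1$ be at least the multiplicity of the root zero. Then $w^{(r)}$ is a combination of exponentially decaying modes. So \eqref{eq:data} holds with a rate $\alpha$ that depends only on $p$, and with a bound proportional to the size of the initial data. Theorem~\ref{thm:main} gives (iii).
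\end{proof}

\section{Illustrative Examples}

We give two analytical examples.

\textit{Example 1: Constant Disturbances on a Directed Cycle}. Consider the fixed controller $u=(1+\epsilon/s)y$, $\epsilon>0$, on the directed cycle with $n\ge3$ agents and unit weights. Its disagreement modes satisfy $s^2+\lambda(s+\epsilon)=0$, where $\lambda=1-e^{2\pi\mathrm ij/n}$ and $1\le j<n$. Such a polynomial is Hurwitz exactly when $\epsilon(\operatorname{Im}\lambda)^2<|\lambda|^2\operatorname{Re}\lambda$. All of them are Hurwitz exactly when $\epsilon<2\tan^2(\pi/n)$. No fixed $\epsilon$ works for all $n$, and $C_1$ is already unstable for six agents. By Theorem~\ref{thm:main}, the proposed controller with $\bar r=1$, which is $u_i=y_i+z_i$ with $\dot z_i=y_i/k_i(t)$, gives exponential consensus for every $n$. This remains true if the edges are activated one at a time in a periodic schedule. \hfill$\triangle$

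\textit{Example 2: Chirp Disturbances}. Let $\nu=0$ and $w_i(t)=b_i\sin\bigl((1+t)^\beta+\varphi_i\bigr)$, with $b_i$ and $\varphi_i$ unknown. If $0<\beta<1$, then $\dot w=O(t^{\beta-1})$, and Theorem~\ref{thm:tv} gives consensus. If $\beta>1$, then $\xi(t)=-\int_t^\infty w(\sigma)\,\dd\sigma$ tends to zero. The state $x-\xi$ satisfies \eqref{eq:sys} with zero disturbance and noise $-\Lap\xi$, so Theorem~\ref{thm:tv} again gives consensus. One controller thus succeeds on every uniformly rooted graph for all positive $\beta\neq1$. For $\beta=1$, Lemma~\ref{lem:osc} shows that no protocol does. \hfill$\triangle$

\section{Conclusions}

For single integrators on uniformly rooted directed graphs with bounded weights, one summed relative measurement and a timer per agent suffice to reject all polynomial disturbances at an exponential rate. No knowledge of the network or of the degree is needed, and the same controller has a linear asymptotic gain from bounded disturbances and noise to the disagreement. Up to decaying modes, polynomials are the only linear disturbance models that can be rejected uniformly on every class of such graphs. The guaranteed rate $\omega_K$ can be very small, and we have not tried to optimize it. We also leave open whether Lemma~\ref{lem:real} remains true without the requirement of uniform convergence.

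\end{document}
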